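\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sparse}{\mathrm{sparse}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\ve}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Sparse recovery by stochastic approximation\\ in few oracle rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study recovery of an $s$-sparse minimizer of a smooth convex function of $n$ variables from stochastic gradients with state-dependent noise. We show that the risk bounds of Juditsky, Kulunchakov and Tsyntseus can be attained in $O((sQ)^{1/3}\ln^{2/3}n)$ rounds of simultaneous queries per halving of the error, with the same total number of queries up to an absolute factor. Here $Q$ is the ratio of the $\ell_1$-smoothness constant to the quadratic growth constant. The best earlier bound was $O((sQ\ln n)^{1/2})$. A second version of the method also improves the statistical guarantee: it needs only coordinatewise noise variances, and the logarithms of dimension and confidence are added instead of multiplied. The exponent $1/3$ cannot be lowered, even with exact gradients. For constrained problems, the method queries the oracle outside the feasible set.
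\end{abstract}

\section{Introduction}
The subject of this paper is the Stochastic Optimization problem
\begin{equation}\label{prob}
g_*=\min_{x\in X}\big\{g(x)=\bE\{G(x,\omega)\}\big\},
\end{equation}
in which $X\subset\bR^n$ is closed and convex, $g$ is smooth and convex, and the minimizer $x_*$ is $s$-sparse. Information about $g$ comes from an oracle returning unbiased estimates $\nabla G(x,\omega)$ of the gradient. The model case is sparse regression with random design, where $n$ far exceeds the number $N$ of observations and the variance of the gradient grows with the error of the search point.

Multistage Stochastic Approximation for \eqref{prob} goes back to \cite{ANW}. Let $\cL$ be the Lipschitz constant of $\nabla g$ for the $\ell_1$-norm, let $\kappa$ be the Euclidean quadratic growth constant, and let the noise variance at $x$ be at most $\nu(g(x)-g_*)+\varsigma^2$. Juditsky, Kulunchakov and Tsyntseus \cite[Theorem 2.1]{JKT} proved that their algorithm SMD-SR, started at $\ell_1$-distance at most $R$ from $x_*$, satisfies
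\begin{equation}\label{old}
\bE\{g(\wh x)\}-g_*\le\frac{\kappa R^2}{s}\exp\Big\{-\frac{cN\kappa}{\Theta s\nu}\Big\}+C\,\frac{\Theta s\varsigma^2}{\kappa N},
\end{equation}
where $\Theta\asymp\ln n$. Each of its $N$ queries waits for the answer to the previous one. When queries can be served simultaneously, a second measure of cost is the number of \emph{rounds} \cite{Nem}, a round being a batch of queries all chosen before any of them is answered. Ilandarideva, Juditsky, Lan and Li \cite{IJLL} obtained \eqref{old} with $O(\sqrt{\Theta s\cL/\kappa})$ rounds per halving of the error. Their accelerated method SGE-SR has, as far as we know, the best published guarantee of this kind.

Other work concerns the noise. The confidence bounds of \cite{JKT} at level $1-\alpha$ involve the product $\ln n\cdot\ln(1/\alpha)$. In \cite{IBJP} the product becomes a sum, for sub-Gaussian noise and uniformly Lipschitz stochastic gradients. Heavy-tailed linear models are treated in \cite{MG}, and dependent observations in \cite{FJL}.

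In SGE-SR a batch serves to average the noise. Our aim is to show that the same number of queries, suitably scattered, can also describe the objective in a region around the search point. For ``vanilla'' sparsity the results are these.
\begin{itemize}
\item The bound \eqref{old} holds with an expected number $O((s\cL/\kappa)^{1/3}\ln^{2/3}n)$ of rounds per halving (Theorem \ref{th:main}). No logarithmic factor is lost in $N$. The gain over SGE-SR is a factor of order $(s\cL/(\kappa\ln n))^{1/6}$.
\item With truncated gradients we get a confidence bound and a deterministic cube-root bound on the number of rounds (Theorem \ref{th:rel}). The noise needs only coordinatewise variances, and the dependence on $\ln n$ and $\ln(1/\alpha)$ is additive.
\item In high dimension, every method needs at least $c\min\{s,(s\cL/\kappa)^{1/3}\}$ rounds (Theorem \ref{th:low}).
\end{itemize}
There are two limitations. We need the smoothness and noise conditions of \cite{JKT} on all of $\bR^n$; this adds nothing when $X=\bR^n$, and it holds in the regression examples of \cite{JKT}. Also, we count rounds of interaction with the oracle, while the proximal steps between rounds remain sequential.

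Several ingredients are borrowed. Restarts with thresholding are those of \cite{JKT}. Gaussian smoothing was used to save rounds in \cite{DBW,BJLLS}. Our gradient estimate is the reweighted estimate ReSQue of \cite{RESQ}, with a control variate added. That paper is the closest to ours in technique; it treats Euclidean Lipschitz problems, and its round count contains the factor $n^{1/3}$. The cube root comes from the mechanism of ball acceleration \cite{BALL,GAME}, and our half step resembles the damping in \cite{CHJJS}. Truncation around a reference gradient appears in \cite{NNTJ}, and paying for a running maximum in \cite{DAW}. Related exponents are known with exact oracles, for matrix games \cite{KOS} and for minimization over the $\ell_1$-ball under Euclidean smoothness \cite{LOG,MBGM}, whose constant can be as large as $n\cL$. What we add is a Mirror Descent recursion that learns the smoothing covariance along with the solution, and an analysis of it under state-dependent noise which loses only a constant factor in the sample size.

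Section \ref{sec:main} contains the setting, the algorithms and the three theorems. Section \ref{sec:app} treats generalized linear regression. Proofs are collected in the appendix.

\section{Sparse stochastic optimization in few rounds}\label{sec:main}
\subsection{Problem statement}\label{sec:ps}
Let $n\ge3$, and let $\|\cdot\|$ be a norm on $\bR^n$, with conjugate $\|\cdot\|_*$, such that
\[
\|x\|\le\|x\|_1\le\beta\|x\|\quad\forall x.
\]
We assume that $g$ is convex and differentiable on $\bR^n$, and that
\begin{align}
\|\nabla g(x)-\nabla g(x')\|_*&\le\cL\|x-x'\|&&\forall x,x'\in\bR^n,\label{lip}\\
g(x)-g_*&\ge\tfrac12\kappa\|x-x_*\|_2^2&&\forall x\in X.\label{qg}
\end{align}
Put $D(x)=g(x)-g_*-\la\nabla g(x_*),x-x_*\ra$. Then $D\ge0$ everywhere and $D\le g-g_*$ on $X$. Every oracle call uses a new independent copy of $\omega$.

\paragraph{Assumption [S1].} \emph{For some $\nu\ge\cL$, $\varsigma\ge0$ and all $x\in\bR^n$,}
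\[
\bE\{\nabla G(x,\omega)\}=\nabla g(x),\qquad\bE\{\|\nabla G(x,\omega)-\nabla g(x)\|_*^2\}\le\nu D(x)+\varsigma^2.
\]
Our $\nu$ and $\varsigma^2$ are the products $\varkappa\nu$ and $\varkappa'\varsigma_*^2$ of \cite{JKT}.

\paragraph{Assumption [S2].} \emph{The point $x_*$ belongs to a known family of vectors, called $s$-sparse, any two of which satisfy $\|z-z'\|\le\sqrt{2s}\|z-z'\|_2$. For $x\in X$ we can compute a $\|\cdot\|_2$-nearest $s$-sparse point of $X$, denoted $\sparse(x)$.}

\medskip
Since $\|\sparse(x)-x_*\|_2\le2\|x-x_*\|_2$, condition \eqref{qg} gives
\begin{equation}\label{thr}
\|\sparse(x)-x_*\|^2\le8s\|x-x_*\|_2^2\le\frac{16s}{\kappa}\,(g(x)-g_*),\qquad x\in X.
\end{equation}
As in \cite{JKT}, the problem parameters are known, together with $x_0\in X$ and $R>0$ such that $\|x_0-x_*\|\le R$. We suppose $s\cL\ge\kappa$, which is automatic for $X=\bR^n$. We also fix a continuously differentiable function $\vartheta$, strongly convex with modulus 1 for $\|\cdot\|$, such that $0\le\vartheta(x)\le\Theta\|x\|^2$ on $\bR^n$.

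\paragraph{Examples.} For vanilla sparsity, $\|\cdot\|=\|\cdot\|_1$ and $\beta=1$. We take $\vartheta(x)=\Theta\|x\|_{1+1/\ln n}^2$ with $\Theta=\frac12e^2\ln n$. For group sparsity with the block $\ell_1/\ell_2$-norm, $\beta^2$ is the largest group size. Low rank matrices fit the framework as well, but $\beta$ is then large and we claim no gain for them.

Below, $c,C,C'$ are positive absolute constants, and $\lesssim$ hides such constants. Minima, maxima, square roots and inequalities of vectors are taken entrywise.

\subsection{Reweighted Mirror Descent algorithm}\label{sec:rmd}
The routine RMD$(x_1,y,R,\ve)$ receives an initial point $x_1\in X$, a prox-center $y\in X$, a radius $R$ and an accuracy $\ve$.

\paragraph{Notation and definitions.} Let $\ell=2+\ln(2n)$, and
\begin{equation}\label{par}
T=\Big\lceil10\Big(\frac{\cL\beta^2\ell^2R^2}{\ve}\Big)^{1/3}\Big\rceil,\quad h=\frac{\ell R}{T},\quad\rho=\frac{6h}{T^2},\quad\mu=\frac{\Theta R}{\ell},\quad A=\frac{52\Theta R^2}{\ve}.
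\end{equation}
Let $m$ be the smallest of $1,2,4,\dots$ for which $M:=16mT\ge10^4A(\nu+\varsigma^2/\ve)$. The stepsize is $a=A/M$.

With $B=\beta[I_n,-I_n]$, we write points of $X$ as $y+Bz$, $z\in\bR_+^{2n}$, and attach to $z$ an upper bound $w$:
\[
U=\{u=(z,w):\ 0\le z\le w,\ y+Bz\in X\}.
\]
Let $V(u,u')=\Phi(u')-\Phi(u)-\la\nabla\Phi(u),u'-u\ra$ be the Bregman divergence of
\begin{equation}\label{Phi}
\Phi(z,w)=\vartheta(Bz)+\mu\sum_j(z_j\ln z_j+w_j\ln w_j),
\end{equation}
and let $H(z,z')=\|\sqrt z-\sqrt{z'}\|_2^2$.

\paragraph{Algorithm 1 [RMD].} The state consists of $x\in X$, $u=(z,w)\in U$ and a batch size $b$. Initially $x=x_1$, $b=m$, and all entries of $z$ and $w$ equal $R/(2n)$. A round has three parts.
\begin{enumerate}
\item \emph{Queries.} Define $q(z')=x+(y+Bz'-x)/T$ and $q=q(z)$. Draw independent $\xi_1,\dots,\xi_b\sim\mathcal N(0,\rho\,\mathrm{Diag}(w))$. Request, all at once, $\nabla G(q+B\xi_t,\omega_t)$ and $\nabla G(q,\omega_t')$ for $t\le b$.
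\item \emph{Steps.} Starting from $u^0=u$, compute $u^t=(z^t,w^t)$ for $t=1,2,\dots$ by
\begin{gather}
\delta_t=\frac{\min\{z^{t-1},2z\}-z}{T},\qquad\Lambda_t=\exp\Big\{\sum_j\frac{\delta_{tj}\xi_{tj}-\delta_{tj}^2/2}{\rho w_j}\Big\},\notag\\
\cG_t=\Lambda_t\nabla G(q+B\xi_t,\omega_t)+(1-\Lambda_t)\nabla G(q,\omega_t'),\label{est}\\
u^t=\argmin_{u'=(z',w')\in U}\{a\la\cG_t,Bz'\ra+V(u^{t-1},u')\}.\label{prox}
\end{gather}
Stop at the first $t=\tau$ with $H(z^t,z)>h$ or $t=b$, and discard the unused answers. The round is \emph{interrupted} if $H(z^\tau,z)>h$, and \emph{complete} otherwise.
\item \emph{Update.} Put
\begin{equation}\label{upd}
x^+=x+\frac1m\sum_{t=1}^\tau(q(z^t)-x),\qquad u^+=\argmin_{u'\in U}\{V(u,u')+V(u^\tau,u')\}.
\end{equation}
Put $b^+=\max\{b/2,1\}$ after an interrupted round, and $b^+=\min\{2b,m\}$ after a complete one.
\end{enumerate}
Let $x_i$ be the value of $x$ at the start of round $i$, and $\tau_i$ the number of steps in that round. The routine ends after the first round at which $S=\sum_i\tau_i\ge M$, and returns $\wh x=S^{-1}\sum_i\tau_ix_i$.

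\medskip
The weights $\Lambda_t$ let one batch serve for as long as $H(z^t,z)\le h$. When this fails, $u^+$ goes only halfway to $u^\tau$, which yields an extra decrease in the divergence from the solution. Interruptions are therefore few. The vector $w$ sets the smoothing variances. It never decreases, and its entropy term keeps $\|w\|_1$ of order $\ell R$, so the total cost of changing the smoothing is small.

\begin{proposition}\label{pr:rmd}
Let \eqref{lip} and {\bf S1} hold. Suppose that $x_1,y\in X$ are independent of the random variables drawn by RMD, with $\bE\{g(x_1)\}-g_*\le2\ve$ and $\bE\{\|y-x_*\|^2\}\le R^2$. Then $\wh x\in X$ and $\bE\{g(\wh x)\}-g_*\le\ve$. The expected number of rounds is at most $68T$, and the number of calls never exceeds
\begin{equation}\label{calls}
7M\lesssim T+\frac{\Theta R^2}{\ve}\Big(\nu+\frac{\varsigma^2}{\ve}\Big).
\end{equation}
\end{proposition}

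\subsection{Multistage RMD algorithm}
Now $R$ is again the bound on $\|x_0-x_*\|$. Given a target accuracy $\ve>0$, let $K\ge0$ be the least integer with $2^K\ve\ge3\cL R^2$. Put $\ve_k=2^{K-k}\ve$ and $\varsigma_0^2=\nu\cL R^2+\varsigma^2$.

\paragraph{Algorithm 2 [RMD-SR].}
\begin{description}
\item[\normalfont\emph{Initialization:}] In one round, compute the average $\bar G$ of $\lceil4\Theta\varsigma_0^2/(\cL\ve_0)\rceil$ stochastic gradients at $x_0$. Let $x^{(0)}$ minimize $\la\bar G,x\ra+\cL\|x-x_0\|^2$ over $X$.
\item[\normalfont\emph{Stage $k=1,\dots,K$:}] Put $R_k^2=\min\{R^2,32s\ve_k/\kappa\}$. Take $y_k=x_0$ if $R_k=R$, and $y_k=\sparse(x^{(k-1)})$ otherwise. Let $x^{(k)}$ be the output of RMD$(x^{(k-1)},y_k,R_k,\ve_k)$.
\item[\normalfont\emph{Output:}] $\wh x=x^{(K)}$ and $\wh y=\sparse(\wh x)$.
\end{description}
To state the main result, let
\[
m_*=\frac{\Theta s\nu}{\kappa},\qquad T_*=\Big(\frac{\beta^2\ell^2s\cL}{\kappa}\Big)^{1/3},\qquad\lambda=\ln\Big(e+\frac{\kappa R^2}{s\ve}\Big).
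\]
\begin{theorem}\label{th:main}
Under the assumptions of Section \ref{sec:ps}, Algorithm 2 ensures
\[
\bE\{g(\wh x)\}-g_*\le\ve,\qquad\bE\{\|\wh y-x_*\|^2\}\le16s\ve/\kappa.
\]
Its expected number of rounds is at most $CT_*\lambda$, and it never makes more than $C[(m_*+T_*)\lambda+\Theta s\varsigma^2/(\kappa\ve)]$ calls.

Suppose also that $T_*\le m_*$, as is always the case for vanilla sparsity. Then for every $N\ge C'm_*$ one can choose $\ve$ so that at most $N$ calls are made, \eqref{old} holds,
\[
\bE\{\|\wh y-x_*\|^2\}^{1/2}\lesssim R\exp\Big\{-\frac{cN\kappa}{\Theta s\nu}\Big\}+\frac{\varsigma s}{\kappa}\sqrt{\frac\Theta N},
\]
and the expected number of rounds is at most
\[
CT_*\min\Big\{\frac N{m_*},\ \ln\Big(e+\frac{\kappa^2R^2N}{\Theta s^2\varsigma^2}\Big)\Big\}.
\]
\end{theorem}
Up to absolute constants, the two risk bounds are those of \cite[Theorem 2.1]{JKT}, where they take $N$ rounds.

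\subsection{Reliable solutions under coordinatewise variance bounds}\label{sec:rel}
In this subsection $\|\cdot\|=\|\cdot\|_1$ and $\beta=1$. We weaken {\bf S1} by moving the maximum over coordinates outside the expectation.

\paragraph{Assumption [S1$'$].} \emph{The oracle is unbiased, and for some $\nu\ge\cL$, $\varsigma\ge0$ and all $x\in\bR^n$,}
\[
\max_j\bE\{[\nabla G(x,\omega)-\nabla g(x)]_j^2\}\le\nu D(x)+\varsigma^2.
\]
Fix $\alpha\in(0,1)$ and put $\alpha'=\alpha/(2K+1)$. The \emph{truncated} RMD-SR differs from Algorithm 2 as follows.
\begin{enumerate}
\item In \eqref{par} we take $\Theta=\ell=2+\ln(2n/\alpha')$, so that $\mu=R$. The term $\vartheta(Bz)$ is removed from \eqref{Phi}, and the constraint $\|z\|_1\le R$ is added to $U$.
\item Each run of RMD begins with an extra round, which computes the coordinatewise median $\bar g$ of $\lceil8\ell\rceil$ stochastic gradients at $x_1$. In \eqref{prox}, $\cG_t$ is replaced with its Euclidean projection $\wh\cG_t$ onto the box $\{v:\|v-\bar g\|_\infty\le R/(4a)\}$.
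\item A run which has not ended after $68T$ further rounds is aborted and returns $x_1$.
\item In the initialization, $\bar G$ is the coordinatewise median of $\lceil8\ell\rceil$ independent averages, each of $\lceil8\varsigma_0^2/(\cL\ve_0)\rceil$ gradients.
\end{enumerate}
\begin{theorem}\label{th:rel}
Let the assumptions of Section \ref{sec:ps} hold with {\bf S1$'$} in place of {\bf S1}, and let $\ell=2+\ln[2n(2K+1)/\alpha]$. With probability at least $1-\alpha$, the truncated RMD-SR returns points with
\[
g(\wh x)-g_*\le\ve,\qquad\|\wh y-x_*\|_1^2\le16s\ve/\kappa.
\]
On every realization it uses at most
\[
C\,\frac{\ell s}{\kappa}\Big(\nu\lambda+\frac{\varsigma^2}{\ve}\Big)\ \text{ calls}\qquad\text{and}\qquad C\Big(\frac{\ell^2s\cL}{\kappa}\Big)^{1/3}\lambda\ \text{ rounds.}
\]
\end{theorem}
\paragraph{Remark.} Theorem 2.2 of \cite{JKT} assumes {\bf S1} and has $\ln n\cdot\ln(1/\alpha)$ in place of $\ell$ in the number of calls; the remark following it asks whether this can be improved. The confidence bound on the objective in \cite[Theorem 2.3]{JKT} needs a further assumption, which we do not use. The contribution of $K$ to $\ell$ is doubly logarithmic in $\cL R^2/\ve$.

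\subsection{A lower bound on the number of rounds}
Let $X=\bR^n$ and $\|\cdot\|=\|\cdot\|_1$. Denote by $\mathcal X$ the class of functions which satisfy \eqref{lip}, are $\kappa$-strongly convex for $\|\cdot\|_2$, and have a minimizer with at most $s$ nonzero entries and $\|x_*\|_1\le R$.
\begin{theorem}\label{th:low}
Let $\cL\ge6\kappa$, $k=\min\{s,\lfloor\frac18(s\cL/\kappa)^{1/3}\rfloor\}\ge1$, $N\ge1$ and $n\ge3\cdot10^5Ns^7$. Consider a randomized method which learns about $g$ only through the exact values of $g$ and $\nabla g$ at no more than $N$ points. If its expected number of rounds is at most $k/4$ for every $g\in\mathcal X$, then
\[
\sup_{g\in\mathcal X}\big[\bE\{g(\wh x)\}-g_*\big]\ge\frac{\kappa R^2}{64s}.
\]
\end{theorem}
Thus, for $6\le\cL/\kappa\le s^2$, large $n$ and $\ve=\kappa R^2/(100s)$, the number of rounds in Theorem \ref{th:main} is optimal up to a factor $O(\ln^{2/3}n)$. We do not prove that this factor, or the factor $\lambda$ at higher accuracy, is necessary.\footnote{Table 1 of \cite{DG} lists a lower bound of order $\ve^{-2/5}/\ln n$ rounds for smooth minimization in the $\ell_1$ setup, which would conflict with Proposition \ref{pr:rmd} at $\varsigma=0$. That entry is derived from the $\ell_\infty$ case and appears to contain a scaling error. An $\ell_\infty$ instance of dimension $d$ needing $J\approx d^{1/3}$ rounds embeds with radius $d^{-1/2}$, so its accuracy is about $1/(dJ)\approx J^{-4}$. This gives the exponent $1/4$; one gets $2/5$ if the radius is not squared.}

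\section{Application to sparse generalized linear regression}\label{sec:app}
We observe independent copies of $\omega=(\phi,\eta)$, where $\eta=\mathfrak u(\phi^Tx_*)+\sigma\psi$ and $x_*$ has at most $s$ nonzero entries. The noise $\psi$ is centered, independent of $\phi$, and has variance at most 1. The difference quotients of the known function $\mathfrak u$ lie in $[l_-,l_+]$, with $l_->0$. Let $\Sigma=\bE\{\phi\phi^T\}$ and $\|z\|_\Sigma^2=z^T\Sigma z$. We assume
\[
\Sigma\succeq\kappa_\Sigma I_n\succ0,\qquad\max_j\Sigma_{jj}\le\upsilon,\qquad\bE\{(\phi^Tz)^4\}\le\chi\|z\|_\Sigma^4\quad\forall z.
\]
Take $X=\bR^n$ and $G(x,\omega)=\mathfrak v(\phi^Tx)-\eta\phi^Tx$, where $\mathfrak v'=\mathfrak u$. Then $\nabla g(x_*)=0$ and $D(x)=g(x)-g_*\ge\frac12l_-\|x-x_*\|_\Sigma^2$. By the Cauchy--Schwarz inequality,
\begin{gather*}
\|\nabla g(x)-\nabla g(x')\|_\infty\le l_+\sqrt\upsilon\,\|x-x'\|_\Sigma\le l_+\upsilon\|x-x'\|_1,\\
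\bE\{[\nabla G(x,\omega)]_j^2\}\le l_+^2\chi\upsilon\|x-x_*\|_\Sigma^2+\upsilon\sigma^2.
\end{gather*}
Hence Theorem \ref{th:rel} applies with $\kappa=l_-\kappa_\Sigma$, $\cL=l_+\upsilon$, $\nu=2\chi\upsilon l_+^2/l_-$ and $\varsigma^2=\upsilon\sigma^2$, and gives the following.
\begin{proposition}
With probability at least $1-\alpha$, the truncated RMD-SR satisfies $\|\wh x-x_*\|_\Sigma^2\le2\ve/l_-$. It uses at most
\[
\frac{C\ell s\upsilon}{l_-\kappa_\Sigma}\Big(\frac{\chi l_+^2}{l_-}\lambda+\frac{\sigma^2}{\ve}\Big)\ \text{ observations}\quad\text{and}\quad C\Big(\frac{\ell^2sl_+\upsilon}{l_-\kappa_\Sigma}\Big)^{1/3}\lambda\ \text{ rounds of gradient queries.}
\]
\end{proposition}
\paragraph{Remark.} For linear regression with standard Gaussian regressors, this is $O(s\ell(\lambda+\sigma^2/\ve))$ observations in $O(s^{1/3}\ell^{2/3}\lambda)$ rounds. The constants of {\bf S1} carry a factor $\ln n$ in this model, so the sample size in \cite[Proposition 3.1]{JKT} has $\ln^2n\cdot\ln(1/\alpha)$ in place of $\ell$.

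\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{pr:rmd}}\label{app:rmd}
We first prove a deterministic inequality which covers both versions of RMD. In the truncated version we assume $\|y-x_*\|_1\le R$ and ignore the abort rule.

Let $r=\|x_*-y\|$ and $p=\beta^{-1}\big((x_*-y)_+,(y-x_*)_+\big)$. Then $y+Bp=x_*$, $\|p\|_1\le r$ and $u_*=(p,p)\in U$. Write $W(u)=V(u,u_*)$ and
\[
\KL(z',z)=\sum_j[z_j'\ln(z_j'/z_j)-z_j'+z_j].
\]
In both versions, $\|Bz\|\le\beta\|z\|_1$ and
\begin{equation}\label{Vlow}
V(u,u')\ge\tfrac12\|B(z-z')\|^2,\qquad V(u,u')\ge\mu[\KL(z',z)+\KL(w',w)].
\end{equation}
In the truncated version the first bound holds because $R\sum_jv_j^2/z_j\ge\|v\|_1^2$ when $\|z\|_1\le R$.

The minimizers in \eqref{prox} and \eqref{upd} exist by superlinear growth. Their entries are positive, since $U$ contains a positive point and the entropy has infinite slope at zero. The points $q(z^t)$, $x_i$ and $\wh x$ lie in $X$ by convexity.

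For $w\ge0$ and $\xi\sim\mathcal N(0,\rho\,\mathrm{Diag}(w))$, define
\[
f_w(x)=\bE\{g(x+B\xi)\}-g_*,\qquad P(w)=\cL\beta^2\rho\|w\|_1.
\]
The function $f_w$ is convex and satisfies \eqref{lip}.

\begin{lemma}\label{lem:el}
(i) For all $x,x'\in\bR^n$,
\[
\|\nabla g(x)-\nabla g(x_*)\|_*^2\le2\cL D(x),\qquad D(x')\le2D(x)+\cL\|x'-x\|^2.
\]
(ii) If $0\le w\le w'$, then $0\le f_{w'}-f_w\le\frac12[P(w')-P(w)]$.\\
(iii) Every iterate $u=(z,w)$ satisfies $\|w\|_1\le2W(u)/\mu+2r$.\\
(iv) At every step of a round with initial state $(z,w)$,
\[
\sum_j\frac{\delta_{tj}^2}{\rho w_j}\le1,\qquad\cL\|B\delta_t\|^2\le P(w),\qquad\|(z^{t-1}-2z)_+\|_1\le6h.
\]
\end{lemma}
\paragraph{Proof.} (i) We have $0\le D(x')\le D(x)+\la\nabla D(x),x'-x\ra+\frac\cL2\|x'-x\|^2$. Minimizing over $x'$ gives the first bound. The second then follows from Young's inequality.

(ii) Increase the entries of $w$ one at a time. Changing the $j$-th adds to the argument of $g$ an independent centered multiple of the $j$-th column of $B$, with variance $\rho(w_j'-w_j)$. By convexity and \eqref{lip}, the expectation grows by an amount between $0$ and $\frac12\cL\beta^2\rho(w_j'-w_j)$.

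(iii) The infimum of $p_j\ln(p_j/w_j)-p_j+w_j/2$ over $w_j>0$ is $-p_j\ln2$. So $\KL(p,w)\ge\frac12\|w\|_1-r$, and \eqref{Vlow} applies.

(iv) For positive scalars $z,z'$,
\[
(\min\{z',2z\}-z)^2/z+(z'-2z)_+\le(1+\sqrt2)^2(\sqrt{z'}-\sqrt z)^2.
\]
For $z'\le2z$ this follows from $\sqrt{z'}+\sqrt z\le(1+\sqrt2)\sqrt z$. For $z'>2z$ the left side is $z'-z$, and $(\sqrt{z'}+\sqrt z)/(\sqrt{z'}-\sqrt z)\le(1+\sqrt2)^2$. Sum over the entries and use $(1+\sqrt2)^2<6$, $H(z^{t-1},z)\le h$, $z\le w$ and $\rho=6h/T^2$. This gives the first and third bounds. The second follows from $\|\delta_t\|_1^2\le\|w\|_1\sum_j\delta_{tj}^2/w_j$. \qed

\medskip
Consider step $t$ of a round with initial state $x$, $u=(z,w)$. Write $f=f_w$, $P=P(w)$, $\tilde q_t=q+B\delta_t$ and $\Delta_t=\|B(z^t-z^{t-1})\|$. Let $F_t$ be the vector used in \eqref{prox}, that is, $\cG_t$ or $\wh\cG_t$. Define
\begin{gather*}
D_t=\max\{D(q),D(q+2B\delta_t)\}+\tfrac12P,\\
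\Xi_t=a\la\nabla f(\tilde q_t)-F_t,B(z^t-p)\ra-\tfrac12V(u^{t-1},u^t),\qquad Z_t=\Xi_t-\tfrac a{10}(D_t+\ve).
\end{gather*}
Let $Z$ be the sum of the $Z_t$ over all steps of all rounds. Let $I$ be the number of interrupted rounds, and $W_1$ the initial value of $W$.

\begin{lemma}\label{lem:path}
On every realization, RMD makes at most $7M$ calls in at most $16T+2I$ rounds, apart from the computation of $\bar g$. Moreover,
\begin{equation}\label{key}
\frac A2[g(\wh x)-g_*]+\frac{\Theta R^2}TI\le\frac A{16}[g(x_1)-g_*]+\frac{A\ve}8+2W_1+\Theta R(r+6R)+Z.
\end{equation}
\end{lemma}
\paragraph{Proof.} {\bf 1$^o$.} Each round makes between $1$ and $m$ steps, so $M\le S\le M+m\le\frac{17}{16}M$. Each round also satisfies $b\le3\tau+2(b-b^+)$. Indeed, either $b^+=b/2$, or else $\tau=b$ and $b^+\le2b$. Summing over rounds, the number of calls is at most $2(3S+2m)\le7M$.

There are at most $M/m=16T$ complete rounds with $b=m$. Every other complete round doubles $b$, and there are no more doublings than halvings. This gives the bound on the number of rounds.

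{\bf 2$^o$.} Fix a step. Put $q^t=q(z^t)$ and $\Gamma=36\cL\beta^2h^2/T$. Since
\[
T(q^t-\tilde q_t)=B(z^t-z^{t-1})+B(z^{t-1}-2z)_+,
\]
Lemma \ref{lem:el}(iv) gives
\begin{equation}\label{dist}
\tfrac12\cL\|q^t-\tilde q_t\|^2\le(\cL\Delta_t^2+\Gamma)/T.
\end{equation}
By smoothness and convexity of $f$,
\[
f(q^t)\le f(q(p))+\la\nabla f(\tilde q_t),q^t-q(p)\ra+\tfrac12\cL\|q^t-\tilde q_t\|^2.
\]
Here $q^t-q(p)=B(z^t-p)/T$. Also $Tf(q(p))\le(T-1)f(x)+f(x_*)$, and $f(x_*)\le P/2$ by Lemma \ref{lem:el}(ii). The optimality condition for \eqref{prox} reads
\begin{equation}\label{three}
a\la F_t,B(z^t-p)\ra\le W(u^{t-1})-W(u^t)-V(u^{t-1},u^t).
\end{equation}
Combining these relations with \eqref{Vlow}, we obtain
\begin{equation}\label{step0}
a[Tf(q^t)-(T-1)f(x)]\le W(u^{t-1})-W(u^t)+\Xi_t-\tfrac14\Delta_t^2+a(\cL\Delta_t^2+\Gamma+\tfrac12P).
\end{equation}

Next we bound $D_t$ through the new point $q^t$. Both $q$ and $q+2B\delta_t$ are at distance $\|B\delta_t\|$ from $\tilde q_t$. Moreover $0\le D(q^t)\le f(q^t)$, as $q^t\in X$. By Lemma \ref{lem:el}(i),(iv) and \eqref{dist},
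\[
D_t\le2f(q^t)+\tfrac52P+4(\cL\Delta_t^2+\Gamma).
\]
Hence $\Xi_t\le Z_t+a[\frac12f(q^t)+\frac12P+\cL\Delta_t^2+\Gamma+\frac\ve{10}]$. Substitute this into \eqref{step0}. Because $2a\cL\le\frac14$, the terms in $\Delta_t$ can be dropped, and
\begin{equation}\label{step}
a(T-\tfrac12)[f(q^t)-f(x)]+\tfrac a2f(x)\le W(u^{t-1})-W(u^t)+a(P+2\Gamma+\tfrac\ve{10})+Z_t.
\end{equation}

{\bf 3$^o$.} We turn to the update \eqref{upd}. By convexity,
\begin{equation}\label{jen}
m[f(x^+)-f(x)]\le\sum_{t\le\tau}[f(q^t)-f(x)].
\end{equation}
The function minimized by $u^+$ is $2\Phi$ plus an affine function. Its optimality condition gives
\begin{equation}\label{mid}
W(u)+W(u^\tau)-2W(u^+)\ge V(u,u^+)+V(u^\tau,u^+)\ge\mu H(z,z^\tau).
\end{equation}
The last inequality holds because $\KL(z',z)+\KL(z',z^\tau)$ is smallest at $z_j'=(z_jz_j^\tau)^{1/2}$, where it equals $H(z,z^\tau)$.

Minimizing over $w'$ with $z'$ fixed in \eqref{prox} and \eqref{upd} shows that
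\[
w^t=\max\{w^{t-1},z^t\},\qquad w_j^+=\max\{(w_jw_j^\tau)^{1/2},z_j^+\}.
\]
In particular, $w^+\ge w$.

{\bf 4$^o$.} Let there be $J$ rounds. Let $f_i,P_i,W_i$ refer to the start of round $i$, the index $J+1$ denoting the final state. The $P_i$ are nondecreasing, and Lemma \ref{lem:el}(ii) gives
\[
f_i(x_{i+1})\ge f_{i+1}(x_{i+1})-\tfrac12(P_{i+1}-P_i).
\]
It also gives $f_1(x_1)\le g(x_1)-g_*+\frac12P_1$ and $f_{J+1}(x_{J+1})\ge0$. Therefore
\[
\sum_{i\le J}[f_i(x_{i+1})-f_i(x_i)]\ge-[g(x_1)-g_*]-\tfrac12P_{J+1}.
\]
Furthermore, $a\sum_i\tau_if_i(x_i)\ge A[g(\wh x)-g_*]$ and $amT=A/16$. Sum \eqref{step} over all steps, and use \eqref{jen}, \eqref{mid} and $aS\le\frac{17}{16}A$. The result is
\[
\frac A2[g(\wh x)-g_*]+\mu hI+2W_{J+1}\le\frac A{16}[g(x_1)-g_*]+2W_1+A\Big(2P_{J+1}+3\Gamma+\frac\ve8\Big)+Z.
\]
Let $\gamma=\cL\beta^2\ell^2/T^3$. By \eqref{par}, we have $A\gamma\le\Theta/18$, $\Gamma=36\gamma R^2$ and $\mu h=\Theta R^2/T$. Lemma \ref{lem:el}(iii) gives $P_{J+1}\le12\gamma(W_{J+1}/\Theta+Rr/\ell)$. Since $\ell\ge2$, it follows that
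\[
2AP_{J+1}\le2W_{J+1}+\Theta Rr,\qquad3A\Gamma\le6\Theta R^2.
\]
This proves \eqref{key}. \qed

\paragraph{Proof of the proposition.} {\bf 1$^o$.} Let $\bE_t$ denote expectation given the input and all random variables used before the current step. Answers are processed in order, and unused ones are discarded. So under $\bE_t$ the variables $\xi_t\sim\mathcal N(0,\rho\,\mathrm{Diag}(w))$, $\omega_t$ and $\omega_t'$ are independent, while $q,w,\delta_t,D_t$ are fixed. With the steps numbered consecutively, $S$ is a bounded stopping time.

Let $d_t=\sum_j\delta_{tj}^2/(\rho w_j)\le1$. Completing the square in the Gaussian density gives
\[
\bE_t\{\Lambda_t\varphi(\xi_t)\}=\bE_t\{\varphi(\xi_t+\delta_t)\},\qquad\bE_t\{\Lambda_t^2\varphi(\xi_t)\}=e^{d_t}\bE_t\{\varphi(\xi_t+2\delta_t)\}.
\]
Thus $\bE_t\{\cG_t\}=\nabla f(\tilde q_t)$ and $\bE_t\{(1-\Lambda_t)^2\}\le e-1$. By {\bf S1} and Lemma \ref{lem:el}(i),(ii), for every $x'\in\bR^n$,
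\[
\bE\{\|\nabla G(x',\omega)-\nabla g(x_*)\|_*^2\}\le6\nu D(x')+2\varsigma^2,\qquad\bE_t\{D(x'+B\xi_t)\}\le D(x')+\tfrac12P.
\]
The weights in \eqref{est} sum to one, so we may subtract $\nabla g(x_*)$ from both gradients there. This yields
\begin{equation}\label{var}
\bE_t\{\|\cG_t-\nabla g(x_*)\|_*^2\}\le2(2e-1)(6\nu D_t+2\varsigma^2)\le54\nu D_t+18\varsigma^2.
\end{equation}
Put $v_t=\nu(D_t+\ve)+\varsigma^2$. Since $a(\nu+\varsigma^2/\ve)\le10^{-4}$,
\begin{equation}\label{abs}
1000\,a^2v_t\le\tfrac a{10}(D_t+\ve).
\end{equation}

{\bf 2$^o$.} Let $\zeta_t=\cG_t-\nabla f(\tilde q_t)$. By \eqref{var}, $\bE_t\{\|\zeta_t\|_*^2\}\le216v_t$. By \eqref{Vlow} and $a\|\zeta_t\|_*\Delta_t-\frac14\Delta_t^2\le a^2\|\zeta_t\|_*^2$,
\[
\Xi_t\le-a\la\zeta_t,B(z^{t-1}-p)\ra+a^2\|\zeta_t\|_*^2.
\]
Together with \eqref{abs}, this gives $\bE_t\{Z_t\}\le0$.

For fixed $x_1,y$, the terms on the right are integrable, by induction over the steps. Indeed, suppose that $W$ is integrable at all earlier iterates. By \eqref{Vlow}, the earlier points $y+Bz$, and hence $x$ and $q$, are square integrable. By Lemma \ref{lem:el}(iii),(iv), $P$ and $D_t$ are integrable, so $\cG_t$ is square integrable. Now \eqref{three} gives
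\[
W(u^t)\le W(u^{t-1})+a\|\cG_t\|_*\|B(z^{t-1}-p)\|+\tfrac12a^2\|\cG_t\|_*^2,
\]
and \eqref{mid} bounds $W(u^+)$. Consequently $\bE\{Z\mid x_1,y\}\le0$.

{\bf 3$^o$.} At the initial point, $Bz=0$ and $\nabla\vartheta(0)=0$. Since $\ln(p_j/R)\le p_j/R$,
\begin{equation}\label{init}
\KL(p,z)=\KL(p,w)\le r\ln(2n)+r^2/R+R.
\end{equation}
As $\bE\{r^2\}\le R^2$, we get $\bE\{W_1\}\le\Theta R^2+2\mu\ell R=3\Theta R^2$. The expectation of the right side of \eqref{key} is therefore at most
\begin{equation}\label{rhs}
\tfrac14A\ve+13\Theta R^2=\tfrac12A\ve=26\Theta R^2.
\end{equation}
Both terms on the left of \eqref{key} are nonnegative. Hence $\bE\{g(\wh x)\}-g_*\le\ve$ and $\bE\{I\}\le26T$, and the expected number of rounds is at most $68T$. Finally, $M\le\max\{16T,\,2\cdot10^4A(\nu+\varsigma^2/\ve)\}$, which gives \eqref{calls}. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}
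{\bf 1$^o$.} Let $\zeta=\bar G-\nabla g(x_0)$ and $\Delta=\|x^{(0)}-x_0\|$. Comparing $x^{(0)}$ with $x_*$ in its defining problem gives $\la\bar G,x^{(0)}-x_*\ra\le\cL(R^2-\Delta^2)$. Hence
\begin{align}
g(x^{(0)})-g_*&\le\la\nabla g(x_0),x^{(0)}-x_*\ra+\tfrac12\cL\Delta^2\notag\\
&\le\cL R^2-\tfrac12\cL\Delta^2+\|\zeta\|_*(R+\Delta)\notag\\
&\le\tfrac32\cL R^2+\|\zeta\|_*^2/\cL\le\tfrac12\ve_0+\|\zeta\|_*^2/\cL.\label{first}
\end{align}
The conjugate $\vartheta^*$ has a 1-Lipschitz gradient, $\vartheta^*(0)=0$, and $\vartheta^*(v)\ge\|v\|_*^2/(4\Theta)$. For independent centered vectors $\zeta_i$, adding one term at a time thus gives
\[
\bE\Big\{\Big\|\sum_i\zeta_i\Big\|_*^2\Big\}\le4\Theta\,\bE\Big\{\vartheta^*\Big(\sum_i\zeta_i\Big)\Big\}\le2\Theta\sum_i\bE\{\|\zeta_i\|_*^2\}.
\]
The noise variance at $x_0$ is at most $\varsigma_0^2$. So $\bE\{\|\zeta\|_*^2\}\le\cL\ve_0/2$, and $\bE\{g(x^{(0)})\}-g_*\le\ve_0$.

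{\bf 2$^o$.} Suppose $\bE\{g(x^{(k-1)})\}-g_*\le\ve_{k-1}=2\ve_k$. By \eqref{thr} and the choice of $y_k$, we have $\bE\{\|y_k-x_*\|^2\}\le R_k^2$. Proposition \ref{pr:rmd} then gives $\bE\{g(x^{(k)})\}-g_*\le\ve_k$. Induction and \eqref{thr} prove both accuracy bounds.

{\bf 3$^o$.} We have $R_k^2/\ve_k=\min\{R^2/\ve_k,32s/\kappa\}$. Over the stages with $R_k=R$, these ratios form a geometric progression bounded by $32s/\kappa$. The other stages have $\ve\le\ve_k<\kappa R^2/(32s)$, so there are $O(\lambda)$ of them. Also $\cL R_k^2/\ve_k\ge1/3$ for $1\le k\le K$, so rounding changes the value $T_k$ of $T$ at stage $k$ by a bounded factor. Therefore
\begin{equation}\label{sums}
\sum_kT_k\lesssim T_*\lambda,\qquad\sum_k\frac{R_k^2}{\ve_k}\lesssim\frac{s\lambda}\kappa,\qquad\sum_k\frac{R_k^2}{\ve_k^2}\lesssim\frac s{\kappa\ve}.
\end{equation}
For the initialization, $\ve_0\ge\max\{3\cL R^2,\ve\}$ and $s\cL\ge\kappa$ give
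\begin{equation}\label{cost0}
\frac{\varsigma_0^2}{\cL\ve_0}\le\frac s\kappa\Big(\nu+\frac{\varsigma^2}\ve\Big).
\end{equation}
With Proposition \ref{pr:rmd}, these bounds give the stated numbers of rounds and calls.

{\bf 4$^o$.} For vanilla sparsity, $\ell\le\Theta$ and $1\le s\cL/\kappa\le s\nu/\kappa$, so $T_*\le m_*$. Whenever $T_*\le m_*$, choose
\[
\ve=\frac{\kappa R^2}se^{-cN/m_*}+C'\,\frac{\Theta s\varsigma^2}{\kappa N},\qquad c=\frac1{6C},\quad C'=12C,
\]
where $C\ge1$ is the constant in the bound on the calls. Then $\lambda\le2+cN/m_*$, and the number of calls is at most $C[4m_*+2cN+N/C']\le N$. The second term of $\ve$ gives $\lambda\le\ln(e+\kappa^2R^2N/(\Theta s^2\varsigma^2))$. The remaining claims follow on adjusting the constants. \qed

\subsection{Proof of Theorem \ref{th:rel}}
{\bf 1$^o$.} Consider $\lceil8\ell\rceil$ independent vectors with a common mean and coordinate variances at most $v$. By Chebyshev's inequality, a given entry deviates from its mean by more than $2\sqrt v$ with probability at most $1/4$. By Hoeffding's inequality, the coordinatewise median is within $2\sqrt v$ of the mean in $\|\cdot\|_\infty$, except with probability $ne^{-\ell}\le\alpha'$. In view of \eqref{first}, $g(x^{(0)})-g_*\le\ve_0$ with probability at least $1-\alpha'$.

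{\bf 2$^o$.} Consider a run of the truncated RMD without the abort rule. Let its input be fixed, with $g(x_1)-g_*\le2\ve$ and $r\le R$. We use the notation of Section \ref{app:rmd}. By 1$^o$ and Lemma \ref{lem:el}(i), with probability at least $1-\alpha'$,
\[
\|\bar g-\nabla g(x_*)\|_\infty^2\le8(2\nu\ve+\varsigma^2)+8\cL\ve\le24\nu\ve+8\varsigma^2.
\]
Fix such a $\bar g$. Under {\bf S1$'$}, the proof of \eqref{var} applies to each coordinate separately. Hence
\[
\bE_t\{[\cG_t-\bar g]_j^2\}\le108v_t\quad\text{for all }j.
\]
Put $\pi_t=108a^2v_t/R^2$. Truncation at level $L$ moves a real number $v$ by $(|v|-L)_+\le v^2/(4L)$. With $L=R/(4a)$, this gives
\[
a\|\bE_t\{\wh\cG_t\}-\nabla f(\tilde q_t)\|_\infty\le R\pi_t.
\]
Let $\theta=(a/R)B^T(\bE_t\{\wh\cG_t\}-\wh\cG_t)$. Its entries are conditionally centered, with $|\theta_j|\le\frac12$ and $\bE_t\{\theta_j^2\}\le\pi_t$. Since $\|z^t-p\|_1\le2R$, \eqref{Vlow} implies
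\[
\Xi_t\le2R^2\pi_t+R\big[\la\theta,z^t-p\ra-\tfrac12\KL(z^t,z^{t-1})\big].
\]
Maximize over $z^t\ge0$ and use $e^v\le1+v+v^2$ for $|v|\le1$:
\[
\la\theta,z^t-z^{t-1}\ra-\tfrac12\KL(z^t,z^{t-1})\le\tfrac12\sum_jz_j^{t-1}(e^{2\theta_j}-1-2\theta_j)\le2\sum_jz_j^{t-1}\theta_j^2.
\]
Thus $\Xi_t/(2R^2)\le\pi_t+Y$, where
\[
Y=\frac1{2R}\Big[\la\theta,z^{t-1}-p\ra+2\sum_jz_j^{t-1}\theta_j^2\Big],\qquad|Y|\le\frac1{2R}\sum_j(2z_j^{t-1}+p_j)|\theta_j|\le\frac34.
\]
We have $\bE_t\{Y\}\le\pi_t$ and, by Minkowski's inequality, $\bE_t\{Y^2\}\le\frac94\pi_t$. Hence $\bE_t\{e^Y\}\le e^{13\pi_t/4}$, and
\[
\bE_t\Big\{\exp\frac{\Xi_t}{2R^2}\Big\}\le e^{17\pi_t/4}=\exp\frac{918a^2v_t}{2R^2}.
\]
By \eqref{abs}, $\bE_t\{e^{Z_t/(2R^2)}\}\le1$. Optional stopping and Markov's inequality show that $Z\le2R^2\ln(1/\alpha')$, except with probability $\alpha'$.

{\bf 3$^o$.} By \eqref{init}, $W_1\le2R^2(2+\ln(2n))$. On the event of 2$^o$ we therefore have $2W_1+Z\le4\ell R^2=4\Theta R^2$, and the right side of \eqref{key} is at most \eqref{rhs}. So with probability at least $1-2\alpha'$, we have $g(\wh x)-g_*\le\ve$ and $I\le26T$. On this event the run ends within $68T$ rounds, and the abort rule has no effect.

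{\bf 4$^o$.} If the initialization and the first $k-1$ stages succeed, then by \eqref{thr} the input of stage $k$ meets the conditions of 2$^o$. The total failure probability is thus at most $(2K+1)\alpha'=\alpha$. The bound for $\wh y$ follows from \eqref{thr}.

Stage $k$ always takes at most $68T_k+1$ rounds. Its calls obey \eqref{calls} with $\Theta=\ell$; the $O(\ell)$ calls for $\bar g$ are absorbed because $\nu R_k^2/\ve_k\ge1/3$. It remains to apply \eqref{sums} and \eqref{cost0} with the present $\ell$, and to note that $(\ell^2s\cL/\kappa)^{1/3}\le\ell s\nu/\kappa$. \qed

\subsection{Proof of Theorem \ref{th:low}}
We hide a chain of Nesterov's type \cite{Nes} on random coordinates and argue, as in \cite{Nem,DG}, that each round reveals at most one link. The scaling $g\mapsto t^2g(\cdot/t)$ preserves $\kappa$ and $\cL$, so we may take $R^2=sk$.

{\bf 1$^o$.} Let $b=\lfloor s/k\rfloor\ge s/(2k)$, and let $(S_1,\dots,S_k)$ be a uniformly random sequence of disjoint $b$-subsets of $\{1,\dots,n\}$. Let $v_i$ be the indicator of $S_i$ divided by $\sqrt b$. Put $y_i(x)=\la v_i,x\ra$, $y_0(x)=1$, $\varrho(x)=(1+\|x\|_2^2)^{1/2}$ and $\delta=1/(64k^3)$. Define
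\[
\varphi_i=y_{i-1}-y_i-\delta\varrho,\qquad g_j(x)=\kappa\|x\|_2^2+16\kappa k^2\sum_{i\le j}[\varphi_i(x)]_+^2,\qquad g=g_k.
\]
The gradient of $g$ is locally Lipschitz, and almost everywhere
\[
\nabla^2g=2\kappa I_n+32\kappa k^2\sum_i\big(1_{\{\varphi_i>0\}}\nabla\varphi_i\nabla\varphi_i^T-\delta[\varphi_i]_+\nabla^2\varrho\big).
\]
Since $[\varphi_i]_+\le2\varrho$ and $0\preceq\nabla^2\varrho\preceq I_n/\varrho$, we have $\nabla^2g\succeq\kappa I_n$. The diagonal entries of $\nabla^2g$ are at most
\[
2\kappa+32\kappa k^2(4/b+2k\delta^2)\le3\kappa+256\kappa k^3/s\le\cL.
\]
So all entries are at most $\cL$ in absolute value. Thus $g$ is $\kappa$-strongly convex and satisfies \eqref{lip}.

{\bf 2$^o$.} The function $g$ is even in each coordinate outside $\bigcup_iS_i$. Its minimizer therefore vanishes there and is $s$-sparse. From $g(x_*)\le g(\sum_iv_i)=\kappa k$ we get
\[
\|x_*\|_2^2\le k,\qquad\sum_i[\varphi_i(x_*)]_+\le\tfrac14.
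\]
Hence $\|x_*\|_1\le R$ and $g\in\mathcal X$. Summing the $\varphi_i$ along the chain gives
\[
y_i(x_*)\ge\tfrac34-k\delta\sqrt{1+k}\ge0.7\quad\text{for all }i.
\]

{\bf 3$^o$.} Let $J=\lfloor k/2\rfloor$. Consider an auxiliary run of the method, with the same internal randomness, in which round $j$ is answered using $g_j$. Stop it after $J$ rounds, or when it would exceed $N$ calls. If it produces an output, count this as a point of round $J+1$. The points of round $j$ depend only on $S_1,\dots,S_{j-1}$ and the internal randomness. Given these, each $S_i$ with $i\ge j$ is a uniform $b$-subset of a set of at least $n-s$ coordinates. For such a point $x$,
\[
\bE\{y_i(x)^2\}\le\bE\Big\{\sum_{l\in S_i}x_l^2\Big\}\le\frac{b\varrho(x)^2}{n-s}.
\]
Let $\mathcal E$ be the event that, for all $j\le J+1$, every point $x$ of round $j$ has $|y_i(x)|\le\delta\varrho(x)/3$ for all $i\ge j$. By Markov's inequality and the union bound, $\mathcal E$ fails with probability at most
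\[
\frac{9s(N+1)}{\delta^2(n-s)}\le\frac14.
\]
On $\mathcal E$, every query $x$ of round $j$ has $\varphi_i(x)<0$ for $i>j$, so $g=g_j$ near $x$. Hence the auxiliary run agrees with the true run through round $J$.

{\bf 4$^o$.} By Markov's inequality, the true run exceeds $J$ rounds with probability at most $1/2$. So with probability at least $1/4$ it ends within $J$ rounds and $\mathcal E$ holds. Consider this event. If $\|\wh x\|_2\ge2\sqrt k$, then $\|\wh x-x_*\|_2^2\ge k$. Otherwise $|y_i(\wh x)|\le\delta\sqrt{5k}/3<0.2$ for all $i>J$. As the $v_i$ are orthonormal, $\|\wh x-x_*\|_2^2\ge(k-J)/4\ge k/8$. In both cases $g(\wh x)-g_*\ge\kappa k/16$.

The suboptimality, averaged over $S_1,\dots,S_k$ and the internal randomness, is thus at least $\kappa k/64=\kappa R^2/(64s)$. \qed

\begin{thebibliography}{99}\small
\bibitem{ANW} A. Agarwal, S. Negahban, M. Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. NIPS, 2012.
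\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
\bibitem{CHJJS} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. NeurIPS, 2022.
\bibitem{BALL} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
\bibitem{RESQ} Y. Carmon, A. Jambulapati, Y. Jin, Y.T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. arXiv:2301.00457.
\bibitem{GAME} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. SODA, 2024.
\bibitem{DAW} A.P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, V. Vovk. Insuring against loss of evidence in game-theoretic probability. Statist. Probab. Lett. 81, 2011.
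\bibitem{DG} J. Diakonikolas, C. Guzm\'an. Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903.
\bibitem{DBW} J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim. 22, 2012.
\bibitem{FJL} G. Fort, A. Juditsky, J. Liang. Stochastic mirror descent under dependent observations. arXiv:2610.41251.
\bibitem{IBJP} S. Ilandarideva, Y. Bekri, A. Juditsky, V. Perchet. Stochastic mirror descent for large-scale sparse recovery. arXiv:2210.12882.
\bibitem{IJLL} S. Ilandarideva, A. Juditsky, G. Lan, T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.
\bibitem{JKT} A. Juditsky, A. Kulunchakov, H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365.
\bibitem{NNTJ} A. Juditsky, A. Nazin, A. Nemirovsky, A. Tsybakov. Algorithms of robust stochastic optimization based on mirror descent method. arXiv:1907.02707.
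\bibitem{KOS} I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
\bibitem{LOG} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
\bibitem{MBGM} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
\bibitem{MG} I. Merad, S. Ga\"iffas. Robust methods for high-dimensional linear learning. arXiv:2208.05447.
\bibitem{Nem} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity 10, 1994.
\bibitem{Nes} Yu. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
\end{thebibliography}
\end{document}
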